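\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm,algorithmic}

\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hL}{\widehat{\Lambda}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\lup}{\lambda_{\rm upper}}
\newcommand{\dgs}{\delta_{\rm GS}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{Sharp Conditions for the Backward Stability\\ of Explicit External Deflation}
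\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explicit external deflation, or Hotelling's deflation, computes $k$ eigenpairs of a real symmetric matrix $A$ in turn and shifts each one away by a rank-one update. Lin, Lu and Bai proved it backward stable under two conditions on the shifts and a smallness assumption on the residuals. We obtain a sharp form of their theorem. Suppose that the residual norms are at most $\eps$, that the shifted eigenvalues lie above the computed ones with a gap $\gamma$, and that $\sqrt{6k}\,\eps\le\theta_0\gamma$ for a fixed $\theta_0<1$. Then the single condition $\|A\|_2/\gamma=O(1)$ implies backward stability, and it is necessary in the worst case. If the computed vectors are orthonormalized once at the end by Gram--Schmidt, this condition is not needed either: the backward error is $O(\sqrt{k}\,\eps)$ however large $\|A\|_2/\gamma$ and the shifts are. The constant $\sqrt6$ cannot be lowered uniformly in $k$, and the leading constants of the error bounds are best possible. The analysis uses an augmented backward error identity that is valid for arbitrary shifts and residuals.
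\end{abstract}

\section{Introduction}

Let $\lambda_1\le\cdots\le\lambda_n$ be the eigenvalues of a real symmetric matrix $A$ of order $n$. We consider the computation of the eigenpairs whose eigenvalues lie in an interval $\mathcal I=[\lambda_{\rm low},\lup]$ at the bottom of the spectrum. When these are numerous, one can avoid a large projection subspace by using Hotelling's deflation \cite{Hotelling,Wilkinson,Parlett}. An eigensolver returns an approximation $(\hl,\hv)$ of the lowest eigenpair. A term $\sigma\hv\hv^\T$ is added to the matrix to move that eigenvalue out of $\mathcal I$, and the solver is called again. The solver itself is not modified, and the procedure is therefore called explicit external deflation (EED) \cite{BDLY,LLB}.

Each update is built from an inexact eigenvector, so its error is passed on to all later steps. Parlett \cite[Chap.~5.1]{Parlett} examined the effect of a single deflation. Saad \cite{Saad} bounded the backward error of deflation with Schur vectors for nonsymmetric matrices. In principal component analysis, Liao, Kim, Barnum and Kyrillidis \cite{Liao} bounded the forward errors of Hotelling's deflation for simple eigenvalues, with factors that grow exponentially in the number of steps. Jambulapati et al.\ \cite{Jambulapati} analyzed deflation by projection, which involves no shifts.

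To our knowledge, the strongest backward stability theorem for EED is that of Lin, Lu and Bai \cite[Lemma~3.3 and Theorem~3.4]{LLB}; see also \cite{Lin}. Suppose that $k$ pairs are computed with residual norms at most $\eps=tol\cdot\|A\|_2$. Let $\gamma$ be the distance between the computed and the shifted eigenvalues, and let $\tau$ be the largest modulus of a shift divided by $\gamma$. They show that
\begin{equation}\label{eq:LLB}
40\,\tau\sqrt{k}\,\eps<\gamma
\quad\Longrightarrow\quad
\omega\le 5\sqrt{k}\,\eps/\gamma
\quad\text{and}\quad
\delta\le 5\tau\sqrt{k}\,\eps .
\end{equation}
Here $\omega$ is the loss of orthogonality, and $\delta$ is the symmetric backward error norm for the polar factor of the computed vectors. They conclude that, under the assumption in \eqref{eq:LLB}, EED is backward stable if both $\|A\|_2/\gamma=O(1)$ and $\tau=O(1)$.

This leaves open which of the three requirements are needed. We answer that question for shifts that place the deflated eigenvalues above the computed ones, as EED prescribes. Our main results, Theorems~\ref{thm:main} and~\ref{thm:sharp}, are as follows.
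\begin{itemize}
\item The assumption in \eqref{eq:LLB} can be replaced by $\sqrt{6k}\,\eps<\gamma$, which does not involve $\tau$. With any constant smaller than $\sqrt6$, and $k$ large, EED can return linearly dependent vectors and a spurious eigenvalue.
\item If $\sqrt{6k}\,\eps/\gamma$ stays below a fixed number less than one, the condition $\tau=O(1)$ can be dropped. The remaining condition $\|A\|_2/\gamma=O(1)$ is sufficient, and it is necessary in the worst case.
\item Under the same assumption, the Gram--Schmidt basis of the computed vectors has backward error $O(\sqrt k\,\eps)$, with no factor $\tau$ or $\|A\|_2/\gamma$. One final QR factorization thus removes both instabilities exhibited in \cite[Example~5.2]{LLB}.
\item Our bounds, stated in terms of the Frobenius norm of the residuals, have the best leading constants for every increasing sequence of computed eigenvalues and every such choice of shifts.
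\end{itemize}
For arbitrary real shifts with $\gamma>0$ the same upper bounds hold with $4$ in place of $\sqrt6$. We do not claim that $4$ is optimal.

Our main tool is the measure of loss of orthogonality introduced by Paige \cite{Paige09}, together with the associated product of Householder reflections \cite{Paige09,PW}. Paige used these to prove an augmented stability result for the Lanczos process \cite{Paige10}. We show that a deflation step is one such reflection applied to an augmented matrix, up to an error of the size of the residual. We also show that Paige's matrix satisfies an exact Sylvester equation whose coefficients are the shifted and the computed eigenvalues.

Section~\ref{sec:eed} sets up the error model. Section~\ref{sec:analysis} contains the stability analysis. Section~\ref{sec:practice} draws consequences for the choice of shifts and for missed eigenvalues. Section~\ref{sec:examples} constructs the extremal examples, and Section~\ref{sec:conclusion} concludes.

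We write $\|\cdot\|_2$ and $\|\cdot\|_\F$ for the spectral and Frobenius norms, $e_i$ for the coordinate vectors, and $B\oplus C$ for a block diagonal matrix. For square $B$ we put $\sym B=(B+B^\T)/2$ and $\skw B=(B-B^\T)/2$.

\section{EED in finite precision arithmetic}\label{sec:eed}

We adopt the model of \cite{LLB}. A \emph{run} of length $k$, $2\le k\le n$, consists of unit vectors $\hv_i$, real numbers $\hl_i$ and real shifts $\sigma_i$, for $i=1,\dots,k$. It determines the deflated matrices and the residuals by
\begin{equation}\label{eq:run}
\hA_0=A,\qquad
\hA_{i-1}\hv_i=\hl_i\hv_i+\eta_i,\qquad
\hA_i=\hA_{i-1}+\sigma_i\hv_i\hv_i^\T .
\end{equation}
All errors of the eigensolver, including its rounding errors, are contained in the $\eta_i$. The last shift $\sigma_k$ affects only $\hA_k$. Our $k$ is the $j+1$ of \cite{LLB}; since it is fixed, we omit it as a subscript.

Let $\mu_i=\hl_i+\sigma_i$ be the shifted eigenvalues, and set
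\[
\hV=[\hv_1,\dots,\hv_k],\quad E=[\eta_1,\dots,\eta_k],\quad
\hL=\diag(\hl_i),\quad \Sigma=\diag(\sigma_i),\quad M=\diag(\mu_i).
\]
The stopping criterion of the eigensolver is
\begin{equation}\label{eq:tol}
\|\eta_i\|_2\le\eps\equiv tol\cdot\|A\|_2\quad(1\le i\le k),
\qquad\text{and it implies}\qquad \|E\|_\F\le\sqrt k\,\eps .
\end{equation}
Write $\hV^\T\hV=I+U+U^\T$ with $U$ strictly upper triangular. By \eqref{eq:run}, $A\hv_l=\hl_l\hv_l+\eta_l-\sum_{i<l}\sigma_i(\hv_i^\T\hv_l)\hv_i$. This gives the \emph{governing equation} \cite[(3.19)]{LLB}
\begin{equation}\label{eq:gov}
A\hV=\hV(\hL-\Sigma U)+E .
\end{equation}

The \emph{spectral gap} and the \emph{shift-gap ratio} of \cite{LLB} are
\[
\gamma=\min_{i<k,\ l\le k}|\mu_i-\hl_l|,\qquad
\tau=\frac1\gamma\max_{i<k}|\sigma_i|\ge1 .
\]
We assume $\gamma>0$ whenever we divide by it. We call the shifts \emph{separating} if $\mu_i>\hl_l$ for all $i<k$ and $l\le k$. This is the normal situation in EED, where $\hl_l\le\lup<\mu_i$.

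In our bounds, $\tau$ is replaced by the \emph{local shift-gap ratio}
\[
\rho=\max\Big\{1,\ \max_{i<l\le k}\frac{|\sigma_i|}{|\mu_i-\hl_l|}\Big\}.
\]
Since $|\sigma_i|\le|\mu_i-\hl_l|+|\hl_l-\hl_i|$, we have
\begin{equation}\label{eq:rho}
\rho\le\min\Big\{\tau,\ 1+\frac1\gamma\max_{i,l}|\hl_l-\hl_i|\Big\}.
\end{equation}
In contrast to $\tau$, the ratio $\rho$ stays bounded as the shifts grow.

\section{Backward stability analysis of EED}\label{sec:analysis}

We first fix the measures of accuracy. We then bound the loss of orthogonality and the backward errors, and combine these bounds into the main theorem.

\subsection{Notion of backward stability}

The loss of orthogonality is $\omega=\|\hV^\T\hV-I\|_\F=\sqrt2\,\|U\|_\F$. For an $n\times k$ matrix $Q$ with orthonormal columns, the symmetric backward error norm is
\[
\delta(Q)=\min\{\|\Delta\|_\F:\ (A+\Delta)Q=Q\hL,\ \Delta=\Delta^\T\}.
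\]
Let $\Pi=I-QQ^\T$. The constraints prescribe $Q^\T\Delta Q$ and $\Pi\Delta Q$ and leave $\Pi\Delta\Pi$ free. Hence the minimizer is given by $A+\Delta=Q\hL Q^\T+\Pi A\Pi$, and
\begin{equation}\label{eq:deltaQ}
\delta(Q)^2=\|Q^\T AQ-\hL\|_\F^2+2\|\Pi AQ\|_\F^2 .
\end{equation}

When $\hV$ has full column rank, we write $\delta$ for the value of $\delta(Q)$ at the orthonormal polar factor of $\hV$, as in \cite{LLB,Sun}. We write $\dgs$ for its value at the Gram--Schmidt basis. This basis is the factor $Q$ in $\hV=QR$, where $R$ is upper triangular with positive diagonal.

Following \cite{LLB}, EED is called \emph{backward stable} if
\begin{equation}\label{eq:goal}
\omega=O(tol)\quad\text{and}\quad\delta=O(tol\cdot\|A\|_2),
\end{equation}
with constants that grow at most like a low power of $k$. If the Gram--Schmidt basis is returned in place of $\hV$, the output is orthonormal and the only requirement is $\dgs=O(tol\cdot\|A\|_2)$.

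\subsection{Loss of orthogonality}

Define
\[
N=I+U,\qquad S=N^{-1}U,\qquad s=\|S\|_2,\qquad
X=\begin{bmatrix}S\\ \hV(I-S)\end{bmatrix}.
\]
The matrix $S$ is strictly upper triangular, $N^{-1}=I-S$, and $U=NS=SN$. The following facts are due to Paige \cite{Paige09}; we include the short proof.

\begin{lemma}\label{lem:paige}
We have $X^\T X=I$ and $s\le1$. If $s<1$, put $\kappa_s=(1+s)/(1-s)$. Then $\|N\|_2\le(1-s)^{-1}$, and the singular values of $\hV$ lie in $[\kappa_s^{-1/2},\kappa_s^{1/2}]$.
\end{lemma}

\begin{proof}
From $\hV^\T\hV=N+N^\T-I$ we get
\[
(I-S)^\T\hV^\T\hV(I-S)=N^{-\T}+N^{-1}-N^{-\T}N^{-1}=I-S^\T S .
\]
This proves the first two claims. Now let $s<1$. The bound on $N=(I-S)^{-1}$ follows from the Neumann series. For a unit vector $a$, let $y=(I-S)a$ and $t=\|Sa\|_2\le s$. Then $\|\hV y\|_2^2=1-t^2$ and $1-t\le\|y\|_2\le1+t$. So $\|\hV y\|_2^2/\|y\|_2^2$ lies between $(1-t)/(1+t)$ and $(1+t)/(1-t)$.
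\end{proof}

The next lemma says that EED exchanges the computed eigenvalues with the shifted ones inside a matrix of order $k+n$. It needs no assumption on the shifts or the residuals.

\begin{lemma}\label{lem:aug}
Let $J=[I_k,\,0]^\T\in\R^{(k+n)\times k}$. For every run there are an orthogonal matrix $\cP$ with $\cP J=X$ and a matrix $H$ with $\|H\|_\F\le\|E\|_\F$ such that
\begin{equation}\label{eq:aug}
(M\oplus A)-\cP(\hL\oplus\hA_k)\cP^\T=(X-J)H^\T+H(X-J)^\T .
\end{equation}
The Frobenius norm of either side is at most $4\|E\|_\F$.
\end{lemma}

\begin{proof}
Let $f_i=Je_i$, and let $w_i$ and $\bar\eta_i$ be the vectors $\hv_i$ and $\eta_i$ with $k$ zeros placed on top. Put $p_i=w_i-f_i$ and $P_i=I-p_ip_i^\T$. Since $\|p_i\|_2^2=2$, the matrix $P_i$ is a reflection. It exchanges $f_i$ and $w_i$ and fixes $f_l$ for $l\ne i$. Define
\[
\cA_i=\diag(\hl_1,\dots,\hl_i,\mu_{i+1},\dots,\mu_k)\oplus\hA_i,\qquad
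\alpha_i=\hv_i^\T\eta_i,\qquad \xi_i=\bar\eta_i-\tfrac12\alpha_ip_i .
\]
Then $\cA_0=M\oplus A$, $\cA_k=\hL\oplus\hA_k$, and $\|\xi_i\|_2^2=\|\eta_i\|_2^2-\alpha_i^2/2$.

By \eqref{eq:run}, $\cA_ip_i=\mu_iw_i-\hl_if_i+\bar\eta_i$, and so $p_i^\T\cA_ip_i=\mu_i+\hl_i+\alpha_i$. Consequently $P_i\cA_iP_i=\cA_i-p_ig_i^\T-g_ip_i^\T$, where
\[
g_i=\cA_ip_i-\tfrac12(p_i^\T\cA_ip_i)p_i=\tfrac12\sigma_i(w_i+f_i)+\xi_i .
\]
Moreover,
\[
\tfrac12\sigma_i\big[p_i(w_i+f_i)^\T+(w_i+f_i)p_i^\T\big]
=\sigma_i(w_iw_i^\T-f_if_i^\T)=\cA_i-\cA_{i-1}.
\]
The shift therefore cancels, and we are left with
\begin{equation}\label{eq:onestep}
\cA_{i-1}-P_i\cA_iP_i=p_i\xi_i^\T+\xi_ip_i^\T .
\end{equation}

Let $\cP_0=I$, $\cP_i=P_1\cdots P_i$ and $\cP=\cP_k$. Let $Z$ and $H$ have the columns $z_i=\cP_{i-1}p_i$ and $h_i=\cP_{i-1}\xi_i$. Then $\|H\|_\F\le\|E\|_\F$. Multiply \eqref{eq:onestep} by $\cP_{i-1}$ on the left and by $\cP_{i-1}^\T$ on the right, and sum over $i$. The sum telescopes to $\cA_0-\cP\cA_k\cP^\T=ZH^\T+HZ^\T$.

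It remains to identify $Z$. First, $z_i=\cP_{i-1}w_i-f_i=\cP_if_i-f_i=\cP f_i-f_i$, so $Z=\cP J-J$. Second, $\cP_i=\cP_{i-1}-z_ip_i^\T$, which gives
\[
z_l=p_l-\sum_{i<l}z_i\,p_i^\T p_l=p_l-\sum_{i<l}z_i\,\hv_i^\T\hv_l .
\]
Thus $Z=[p_1,\dots,p_k](I-S)=X-J$, and hence $\cP J=X$. The final claim follows from $\|X-J\|_2\le2$.
\end{proof}

We now consider the strictly upper triangular matrix
\[
W=MS-S\hL,\qquad W_{il}=(\mu_i-\hl_l)S_{il}.
\]
By the definitions of $\gamma$ and $\rho$,
\begin{equation}\label{eq:entrywise}
\|S\|_\F\le\|W\|_\F/\gamma,\qquad \|\Sigma S\|_\F\le\rho\|W\|_\F .
\end{equation}
The skew-symmetric matrix $\hV^\T E-E^\T\hV$ was already central to \cite[Theorem~3.1]{LLB}. It determines $W$ through the following identity.

\begin{lemma}\label{lem:sylvester}
Let $F$ be the strictly upper triangular part of $\hV^\T E-E^\T\hV$. For every run,
\begin{equation}\label{eq:sylvester}
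W=(I-S)F(I-S)
\end{equation}
and
\begin{equation}\label{eq:Wbound}
\|W\|_\F\le\sqrt2\,(1+s)^{3/2}\|E\|_\F .
\end{equation}
\end{lemma}

\begin{proof}
We have $\hL-\Sigma U=\hL N-MU$ and $\hV^\T\hV=N^\T+U=U^\T+N$. Multiplying \eqref{eq:gov} by $\hV^\T$ therefore gives
\[
\hV^\T A\hV=N^\T\hL N-U^\T MU-Y+\hV^\T E,\qquad Y=NMU-U\hL N .
\]
Hence $\hV^\T E-Y$ is symmetric. Since $Y$ is strictly upper triangular, $Y=F$. On the other hand, $U=SN=NS$ shows that $Y=NWN$. This proves \eqref{eq:sylvester}.

Next multiply \eqref{eq:aug} by $J^\T$ on the left and by $X$ on the right. Since $J^\T X=S$ and $\cP(\hL\oplus\hA_k)\cP^\T X=X\hL$, we obtain
\[
W=(S-I)H^\T X+J^\T H(I-S).
\]
The Gram matrix of $[J,X]$ has identity diagonal blocks and off-diagonal block $S$, so $\|[J,X]\|_2^2=1+s$. Therefore
\[
\|W\|_\F\le(1+s)\big(\|X^\T H\|_\F+\|J^\T H\|_\F\big)
\le\sqrt2\,(1+s)\,\|[J,X]^\T H\|_\F\le\sqrt2\,(1+s)^{3/2}\|E\|_\F .\qedhere
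\]
\end{proof}

The optimal constant for separating shifts comes from an elementary inequality.

\begin{lemma}\label{lem:sums}
Let $c,d\in\R^k$ satisfy $c^\T d=0$, and let $\psi_l=\sum_{i\le l}c_id_i$, with $\psi_0=0$. Then
\[
\sum_{l=1}^kc_l^2\,\frac{\psi_{l-1}+\psi_l}{2}\le\frac{\|c\|_2^3\,\|d\|_2}{\sqrt{12}} .
\]
\end{lemma}

\begin{proof}
The left side equals $\sum_ic_id_im_i$, where $m_i=c_i^2/2+\sum_{l>i}c_l^2$. The numbers $m_i$ are the midpoints of intervals of lengths $c_i^2$ that partition $[0,L]$, with $L=\|c\|_2^2$. Since $c^\T d=0$, we may replace $m_i$ by $m_i-L/2$. By convexity,
\[
\sum_ic_i^2(m_i-L/2)^2\le\int_0^L(t-L/2)^2\,dt=L^3/12 .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:orth}
Consider a run with $\gamma>0$ and residuals of any size.
\begin{enumerate}[(i)]
\item For arbitrary shifts, $s\le\|S\|_\F\le4\|E\|_\F/\gamma$.
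\item For separating shifts, $s\le\sqrt6\,\|E\|_\F/\gamma$.
\item If $s<1$, then $\omega\le2\kappa_s^{5/4}\|E\|_\F/\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Combine \eqref{eq:entrywise}, \eqref{eq:Wbound} and $s\le1$.

(ii) Assume $s>0$, and choose unit vectors $a,b$ with $Sa=sb$ and $S^\T b=sa$. The last row of $S$ vanishes, so $b_k=0$. Because the shifts are separating,
\[
b^\T Wa=s\,(b^\T Mb-a^\T\hL a)\ge s\gamma .
\]
Put $x=N^{-\T}b=b-sa$ and $y=N^{-1}a=a-sb$. For $0\le l\le k$ define
\[
u_l=\sum_{i\le l}x_i\hv_i,\qquad r_l=\sum_{i>l}y_i\hv_i,\qquad
\phi_l=\|u_l\|_2^2+\|r_l\|_2^2 .
\]
By \eqref{eq:sylvester},
\begin{equation}\label{eq:dual}
s\gamma\le x^\T Fy=\sum_{i<l}x_iy_l(\hv_i^\T\eta_l-\eta_i^\T\hv_l)=\sum_{l=1}^k\eta_l^\T q_l ,
\end{equation}
where
\[
q_l=y_lu_{l-1}-x_lr_l=y_lu_l-x_lr_{l-1}.
\]
It suffices to show that $\sum_l\|q_l\|_2^2\le6$. Applying the Cauchy--Schwarz inequality to both expressions for $q_l$ and averaging gives
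\begin{equation}\label{eq:ql}
\|q_l\|_2^2\le(x_l^2+y_l^2)\,\frac{\phi_{l-1}+\phi_l}{2}.
\end{equation}

We next compute $\phi_l$. From $N^\T x=b$ and $Ny=a$ we read off
\[
\hv_l^\T u_l=b_l,\qquad \hv_l^\T u_{l-1}=b_l-x_l=sa_l,\qquad
\hv_l^\T r_{l-1}=a_l,\qquad \hv_l^\T r_l=a_l-y_l=sb_l .
\]
The differences $u_l-u_{l-1}$ and $r_{l-1}-r_l$ are multiples of the unit vector $\hv_l$. Hence
\[
\|u_l\|_2^2-\|u_{l-1}\|_2^2=b_l^2-s^2a_l^2,\qquad
\|r_{l-1}\|_2^2-\|r_l\|_2^2=a_l^2-s^2b_l^2 .
\]
Since $u_0=r_k=0$, it follows that $\phi_0=1-s^2$ and $\phi_l-\phi_{l-1}=(1+s^2)(b_l^2-a_l^2)$. Let $c=b-a$ and $d=b+a$, so that $c^\T d=0$. With $\psi_l$ as in Lemma~\ref{lem:sums},
\[
\phi_l=1-s^2+(1+s^2)\psi_l,\qquad
x_l^2+y_l^2=\tfrac12(1+s)^2c_l^2+\tfrac12(1-s)^2d_l^2 .
\]
Insert these into \eqref{eq:ql}, and apply Lemma~\ref{lem:sums} to both $(c,d)$ and $(d,c)$. The result is
\[
\sum_l\|q_l\|_2^2\le\big(\|x\|_2^2+\|y\|_2^2\big)
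\Big(1-s^2+(1+s^2)\frac{\|c\|_2\|d\|_2}{\sqrt{12}}\Big).
\]
Write $a^\T b=-\cos\varphi$ with $0\le\varphi\le\pi$. Then $\|c\|_2\|d\|_2=2\sin\varphi$, and the right side is $2\alpha\beta$ with
\[
\alpha=1+s^2+2s\cos\varphi\ge0,\qquad
\beta=1-s^2+(1+s^2)\frac{\sin\varphi}{\sqrt3}\ge0 .
\]
Using $2s\le1+s^2$, we find
\[
\alpha+3\beta\le4-2s^2+(1+s^2)\big(|\cos\varphi|+\sqrt3\sin\varphi\big)\le6 .
\]
The arithmetic--geometric mean inequality gives $3\alpha\beta\le9$. Thus $\sum_l\|q_l\|_2^2\le6$, and \eqref{eq:dual} yields $s\gamma\le\sqrt6\,\|E\|_\F$.

(iii) By Lemma~\ref{lem:paige}, \eqref{eq:entrywise} and \eqref{eq:Wbound},
\[
\omega=\sqrt2\,\|SN\|_\F\le\frac{2(1+s)^{3/2}}{1-s}\,\frac{\|E\|_\F}{\gamma}.
\]
The claim follows because $1+s\le\kappa_s^{1/2}$.
\end{proof}

\subsection{Symmetric backward error norm}

We begin with the Gram--Schmidt basis. The matrix $\hL-\Sigma U$ in \eqref{eq:gov} is triangular, so this basis gives an approximate partial Schur form of $A$, as in Saad's deflation \cite{Saad}. Symmetry forces that Schur form to be nearly diagonal.

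\begin{theorem}\label{thm:gs}
For every run in which $\hV$ has full column rank,
\[
\dgs\le\frac{\sqrt2\,\|E\|_\F}{\sigma_{\min}(\hV)} .
\]
In particular, $\dgs\le\sqrt{2\kappa_s}\,\|E\|_\F$ if $s<1$.
\end{theorem}

\begin{proof}
Substituting $\hV=QR$ in \eqref{eq:gov} gives
\[
AQ=QT+ER^{-1},\qquad T=R(\hL-\Sigma U)R^{-1}.
\]
The matrix $T$ is upper triangular with diagonal $\hL$. So the symmetric matrix $Q^\T AQ-\hL$ agrees with $Q^\T ER^{-1}$ on and below the diagonal, and
\[
\|Q^\T AQ-\hL\|_\F^2\le2\|Q^\T ER^{-1}\|_\F^2 .
\]
Also $\Pi AQ=\Pi ER^{-1}$. Now \eqref{eq:deltaQ} gives $\dgs^2\le2\|ER^{-1}\|_\F^2$, which implies the first bound. The second follows from Lemma~\ref{lem:paige}.
\end{proof}

For the polar factor the term $\Sigma U$ does contribute. Its size is governed by $\rho$.

\begin{theorem}\label{thm:polar}
For every run with $\gamma>0$ and $s<1$,
\[
\delta\le\kappa_s^{7/2}\sqrt{1+\rho^2}\;\|E\|_\F .
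\]
\end{theorem}

\begin{proof}
Let $\hV=QG$ be the polar decomposition, and put $B=Q^\T AQ-\hL$ and $C=Q^\T E$. Multiplying \eqref{eq:gov} by $Q^\T$ gives
\[
BG+(\hL G-G\hL)=C-G\Sigma U .
\]
The term in parentheses is skew-symmetric, so $\sym(BG)=\sym(C-G\Sigma U)$. In an orthonormal eigenbasis of $G$, the map $B\mapsto\sym(BG)$ multiplies each entry of the symmetric matrix $B$ by the mean of two eigenvalues of $G$. By Lemma~\ref{lem:paige},
\begin{equation}\label{eq:B}
\|B\|_\F\le\kappa_s^{1/2}\big(\|\sym C\|_\F+\|\sym(G\Sigma U)\|_\F\big).
\end{equation}

The same lemma shows that $G=(I+K)/\sqrt{1-s^2}$ with $\|K\|_2\le s$. Since $\Sigma U$ is strictly upper triangular and $\hV^\T E=GC$, we have
\begin{align*}
\|\sym(G\Sigma U)\|_\F&\le\frac{2^{-1/2}+s}{\sqrt{1-s^2}}\,\|\Sigma U\|_\F,\\
\|F\|_\F=\sqrt2\,\|\skw(GC)\|_\F&\le\frac{\sqrt2}{\sqrt{1-s^2}}\big(\|\skw C\|_\F+s\|C\|_\F\big).
\end{align*}
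By $U=SN$, \eqref{eq:entrywise} and \eqref{eq:sylvester},
\[
\|\Sigma U\|_\F\le\frac{\rho\,\|W\|_\F}{1-s}\le\frac{\rho\,(1+s)^2}{1-s}\,\|F\|_\F .
\]
These three inequalities give
\[
\|\sym(G\Sigma U)\|_\F\le\chi\rho\big(\|\skw C\|_\F+s\|C\|_\F\big),\qquad
\chi=\frac{(1+\sqrt2s)(1+s)}{(1-s)^2}\ge1 .
\]
By the Cauchy--Schwarz inequality, $\|\sym C\|_\F+\rho\|\skw C\|_\F\le\sqrt{1+\rho^2}\,\|C\|_\F$. Also $\chi(1+s)=(1+\sqrt2s)\kappa_s^2\le\kappa_s^3$. Hence \eqref{eq:B} yields
\[
\|B\|_\F\le\kappa_s^{1/2}\chi(1+s)\sqrt{1+\rho^2}\,\|C\|_\F\le\kappa_s^{7/2}\sqrt{1+\rho^2}\,\|C\|_\F .
\]
Finally, $\Pi AQ=\Pi EG^{-1}$ and $\rho\ge1$, so $2\|\Pi AQ\|_\F^2\le\kappa_s(1+\rho^2)\|\Pi E\|_\F^2$. The theorem follows from \eqref{eq:deltaQ} and $\|C\|_\F^2+\|\Pi E\|_\F^2=\|E\|_\F^2$.
\end{proof}

\subsection{Backward stability of EED}

Theorem~\ref{thm:orth} bounds $s$ directly by the residuals. The main theorem therefore follows without an induction over the deflation steps.

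\begin{theorem}\label{thm:main}
Consider a run with $\gamma>0$. Let $\nu=\sqrt6$ if the shifts are separating, and $\nu=4$ otherwise. Assume that
\begin{equation}\label{eq:assumption}
\theta\equiv\nu\,\|E\|_\F/\gamma<1 ;
\end{equation}
under \eqref{eq:tol}, this holds whenever $\nu\sqrt k\,\eps<\gamma$. Put $\kappa=(1+\theta)/(1-\theta)$. Then $\hV$ has full column rank, its condition number is at most $\kappa$, and
\begin{align}
\omega&\le2\kappa^{5/4}\,\|E\|_\F/\gamma,\label{eq:main1}\\
\delta&\le\kappa^{7/2}\sqrt{1+\rho^2}\;\|E\|_\F,\label{eq:main2}\\
\dgs&\le\sqrt{2\kappa}\;\|E\|_\F .\label{eq:main3}
\end{align}
Moreover, $\rho\le\min\{\tau,\ 1+2\sqrt\kappa+2\|A\|_2/\gamma\}$.

Consequently, if \eqref{eq:tol} holds and $\theta\le\theta_0$ for a fixed $\theta_0<1$, then
\begin{enumerate}[(i)]
\item EED is backward stable in the sense of \eqref{eq:goal} under the single condition $\|A\|_2/\gamma=O(1)$;
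\item $\dgs=O(\sqrt k\cdot tol\cdot\|A\|_2)$, with a constant that depends only on $\theta_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i) and (ii) of Theorem~\ref{thm:orth} give $s\le\theta<1$, so $\kappa_s\le\kappa$. The claims about $\hV$ and the three bounds follow from Lemma~\ref{lem:paige}, Theorem~\ref{thm:orth}(iii), and Theorems~\ref{thm:polar} and~\ref{thm:gs}.

Each $\hl_i$ is an eigenvalue of a matrix $A+\Delta$ with $\|\Delta\|_\F=\dgs\le\sqrt{2\kappa}\,\theta\gamma/\nu\le\sqrt\kappa\,\gamma$. Hence $|\hl_i|\le\|A\|_2+\sqrt\kappa\,\gamma$, and \eqref{eq:rho} gives the bound on $\rho$. The last two statements follow by inserting $\|E\|_\F\le\sqrt k\cdot tol\cdot\|A\|_2$.
\end{proof}

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:main} contains \eqref{eq:LLB}. Since $\tau\ge1$, the assumption there implies $\theta<0.1$, whether or not the shifts are separating. For $\theta\le0.1$ we have $\kappa\le11/9$, and \eqref{eq:tol} gives
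\begin{equation}\label{eq:simple}
\omega\le2.6\sqrt k\,\eps/\gamma,\qquad
\delta\le2.9\,\rho\sqrt k\,\eps,\qquad
\dgs\le1.6\sqrt k\,\eps .
\end{equation}
The range of validity is also much larger. If $\tau$ is of order $\|A\|_2/\gamma$, then \eqref{eq:LLB} needs $\gamma/\|A\|_2$ to be at least of order $k^{1/4}\sqrt{tol}$. For \eqref{eq:assumption}, order $\sqrt k\cdot tol$ is enough.
\end{remark}

The next theorem shows that, for separating shifts, neither the assumption nor the leading constants can be improved. This remains true if the eigensolver is required to find the \emph{lowest} eigenvalue at every step, in the sense that
\begin{equation}\label{eq:lowest}
|\hl_i-\lambda_{\min}(\hA_{i-1})|\le\|\eta_i\|_2\qquad(1\le i\le k).
\end{equation}

\begin{theorem}\label{thm:sharp}
There are runs satisfying \eqref{eq:lowest} with the following properties.
\begin{enumerate}[(i)]
\item Prescribe $\hl_1<\dots<\hl_k$, separating shifts, and a value $\|A\|_2>\max_i|\hl_i|$. For each of \eqref{eq:main1}, \eqref{eq:main2} and \eqref{eq:main3} there is a family of runs with these data and $0\ne E\to0$, along which the ratio of the two sides tends to $1$.
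\item For the same data and every sufficiently small $tol>0$, some run satisfies \eqref{eq:tol} and has
\[
\omega=2\sqrt2\,\frac{\|A\|_2}{\gamma}\,tol .
\]
Thus the gap condition in Theorem~\ref{thm:main}(i) is necessary in the worst case.
\item Let $0<\nu'<\sqrt6$. For every sufficiently large $k$ and every $\gamma>0$, there is a run with $\|A\|_2=1$, separating shifts with gap $\gamma$, $\tau=1$, and
\[
\nu'\sqrt k\,\max_i\|\eta_i\|_2<\gamma ,
\]
in which $\hV$ is rank deficient and $\delta(Q)=1$ for every $Q$ with orthonormal columns.
\end{enumerate}
\end{theorem}

The proof consists of the constructions in Examples~\ref{ex:pair} and~\ref{ex:ghost}.

\section{EED in practice}\label{sec:practice}

\subsection{Choice of the shifts}

Suppose that all computed eigenvalues are at most $\lup$. If $\hV$ is to be returned unchanged, Theorem~\ref{thm:main} asks only that each $\mu_i-\lup$ be at least a fixed multiple of $\|A\|_2$, and that $tol$ be small enough for \eqref{eq:assumption}. It places no upper limit on the shifts and no restriction on the width of $\mathcal I$.

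If a final QR factorization is acceptable, the margin
\begin{equation}\label{eq:margin}
\mu_i\ge\lup+25\sqrt k\,\eps
\end{equation}
suffices. It gives $\theta<0.1$, and hence $\dgs\le1.6\sqrt k\,\eps$ by \eqref{eq:simple}.

These statements assume that the eigensolver attains \eqref{eq:tol}. Very large shifts increase the rounding errors in products with $\hA_i$, and a very small gap can slow convergence. Such effects determine which residuals can be reached, and at what cost. They lie outside the model \eqref{eq:run}.

\subsection{Algorithm}

Algorithm~\ref{alg:eed} is the procedure of \cite{LLB} with the margin \eqref{eq:margin} and one orthonormalization at the end. Its last step costs $O(nk^2)$ operations and is applied to a matrix of condition number at most $11/9$. Our bounds refer to the exact factor $Q$.

\begin{algorithm}[ht]
\caption{EED with a final orthonormalization}\label{alg:eed}
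\begin{algorithmic}[1]
\REQUIRE $A$, $\lup$, $\eps$, and an upper bound $k_{\max}$ on the number of pairs to be accepted.
\STATE choose $\mu\ge\lup+25\sqrt{k_{\max}}\,\eps$ and set $\hA_0=A$;
\FOR{$i=1,\dots,k_{\max}$}
\STATE approximate the lowest eigenpair of $\hA_{i-1}$ by $(\hl_i,\hv_i)$, with $\|\eta_i\|_2\le\eps$;
\STATE if $\hl_i>\lup$, discard this pair and leave the loop;
\STATE define $\hA_i=\hA_{i-1}+(\mu-\hl_i)\hv_i\hv_i^\T$ implicitly;
\ENDFOR
\STATE factor the accepted vectors as $\hV=QR$ and return $(\hL,Q)$.
\end{algorithmic}
\end{algorithm}

A small backward error does not by itself exclude missed eigenvalues. The following result addresses this point. Its second part needs no lower bound on $\gamma$.

\begin{theorem}\label{thm:complete}
\begin{enumerate}[(i)]
\item Under the assumptions of Theorem~\ref{thm:main}, there is a symmetric $\Delta$ with $\|\Delta\|_\F\le\sqrt{2\kappa}\,\|E\|_\F$ such that the spectrum of $A+\Delta$ consists of $\hl_1,\dots,\hl_k$ and $n-k$ numbers that are at least $\lambda_{\min}(\hA_k)$.
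\item Suppose that a run satisfies \eqref{eq:tol} and \eqref{eq:lowest}, and that $\sigma_i\ge0$ and $\mu_i\ge\lambda_k$ for all $i\le k$. Let $\hl_{(1)}\le\dots\le\hl_{(k)}$ be the computed eigenvalues in increasing order. Then
\[
\Big(\sum_{i=1}^k(\hl_{(i)}-\lambda_i)^2\Big)^{1/2}\le5\sqrt k\,\eps .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take the Gram--Schmidt basis $Q$ and the minimizer $A+\Delta=Q\hL Q^\T+\Pi A\Pi$. Since $\Pi\hV=0$, we have $\Pi A\Pi=\Pi\hA_k\Pi$. The remaining eigenvalues are thus those of a compression of $\hA_k$.

(ii) The $k$ smallest eigenvalues of $M\oplus A$ are $\lambda_1,\dots,\lambda_k$. Let $\beta_1\le\dots\le\beta_k$ be the $k$ smallest eigenvalues of $\hL\oplus\hA_k$. The Hoffman--Wielandt theorem \cite{HW} states that the Euclidean distance between the ordered spectra of two symmetric matrices is at most their Frobenius distance. With Lemma~\ref{lem:aug}, it gives
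\[
\Big(\sum_{i=1}^k(\beta_i-\lambda_i)^2\Big)^{1/2}\le4\sqrt k\,\eps .
\]
Since the shifts are nonnegative, $\lambda_{\min}(\hA_k)\ge\lambda_{\min}(\hA_{i-1})\ge\hl_i-\eps$ for every $i$. Hence the $k$ smallest eigenvalues of $(\hL-\eps I)\oplus\hA_k$ are the numbers $\hl_{(i)}-\eps$. It follows that $\hl_{(i)}-\eps\le\beta_i\le\hl_{(i)}$, and the triangle inequality finishes the proof.
\end{proof}

Part (i) justifies the exit test in line 4, provided that the discarded pair also satisfies \eqref{eq:lowest}. In that case every eigenvalue of $A+\Delta$ that has not been returned exceeds $\lup-\eps$.

\section{Examples}\label{sec:examples}

The first two examples are exact constructions, and together they prove Theorem~\ref{thm:sharp}. The third evaluates our bounds on data reported in \cite{LLB}.

\begin{example}[Sharpness of the three bounds]\label{ex:pair}
Take the data of Theorem~\ref{thm:sharp}(i), and let $\alpha$ be the prescribed norm. Because the $\hl_l$ increase and the shifts are separating,
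\[
\gamma=\min_{i<k}d_i,\qquad \rho=\max_{i<k}\sigma_i/d_i,\qquad\text{where } d_i=\mu_i-\hl_k>0 .
\]
Fix $i<k$ and small real numbers $a,b$. Put $g=(a-b)/d_i=\sin2\varphi$ with $|\varphi|<\pi/4$. In $\R^{k+1}$ define
\[
\hv_i=e_i\cos\varphi+e_k\sin\varphi,\qquad
\hv_k=e_i\sin\varphi+e_k\cos\varphi,\qquad
\hv_m=e_m\quad(m\ne i,k).
\]
Then $\hv_i^\T\hv_k=g$, and the polar factor of $\hV$ is $[e_1,\dots,e_k]$. Define $A$ by $Ae_{k+1}=\alpha e_{k+1}$, by $A\hv_m=\hl_m\hv_m$ for $m\ne i,k$, and by
\[
A\hv_i=\hl_i\hv_i+b\hv_k,\qquad
A\hv_k=\hl_k\hv_k+(a-\sigma_ig)\hv_i .
\]
This matrix is symmetric, because $\hv_k^\T A\hv_i-\hv_i^\T A\hv_k=d_ig-(a-b)=0$. The residuals are $\eta_i=b\hv_k$, $\eta_k=a\hv_i$, and zero otherwise. Thus $\|E\|_\F^2=a^2+b^2$.

As $(a,b)\to0$, we have $\hA_{m-1}\to\diag(\mu_1,\dots,\mu_{m-1},\hl_m,\dots,\hl_k,\alpha)$ for $1\le m\le k$. The smallest eigenvalue of this limit is $\hl_m$, and it is simple. Some eigenvalue of $\hA_{m-1}$ lies within $\|\eta_m\|_2$ of $\hl_m$, and for small $a,b$ it must be the smallest one. So for small $a,b$ condition \eqref{eq:lowest} holds, and $\|A\|_2=\alpha$. Also $\kappa\to1$. We now make three choices.

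\emph{Loss of orthogonality.} Choose $i$ with $d_i=\gamma$, and take $a=-b=tol\cdot\alpha$. Then
\[
\omega=\sqrt2\,|g|=2\|E\|_\F/\gamma=2\sqrt2\,(\alpha/\gamma)\,tol .
\]

\emph{Polar factor.} Choose $i$ with $\sigma_i/d_i=\rho$, so that $\hl_k-\hl_i=(\rho-1)d_i$. The $k$-th component of the equation for $A\hv_i$ gives
\[
A_{ki}=b-(A_{kk}-\hl_i)\tan\varphi=\tfrac12\big[(1-\rho)a+(1+\rho)b\big]+o(\|E\|_\F).
\]
Take $(a,b)=t(1-\rho,1+\rho)$ with $t\to0$. Then \eqref{eq:deltaQ} gives
\[
\delta\ge\sqrt2\,|A_{ki}|=\big(\sqrt{1+\rho^2}+o(1)\big)\|E\|_\F .
\]

\emph{Gram--Schmidt basis.} Take $a=0$. The $i$-th basis vector is $\hv_i$, and the $k$-th is $q=(\hv_k-g\hv_i)/\sqrt{1-g^2}$. Hence
\[
\dgs\ge\sqrt2\,|q^\T A\hv_i|=\sqrt{2(1-g^2)}\;\|E\|_\F .
\]

These three cases prove parts (i) and (ii) of Theorem~\ref{thm:sharp}.
\end{example}

\begin{example}[Breakdown at the threshold $\sqrt6$]\label{ex:ghost}
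Given $0<\nu'<\sqrt6$, fix $\zeta>0$ with $\nu'^2(\frac16+\zeta)<1$. Define $0=t_0<t_1<\dots<t_k=1$ by
\[
\int_{t_{l-1}}^{t_l}\big(t(1-t)+\zeta\big)\,dt=\frac{1/6+\zeta}{k}.
\]
Let $y\in\R^k$ be the unit vector with entries $y_l=\sqrt{t_l-t_{l-1}}$. Then $h\equiv\max_ly_l^2\le(1/6+\zeta)/(\zeta k)$, which tends to zero as $k\to\infty$. With $n=k$, set
\[
A=yy^\T,\qquad
\hv_l=\frac{(I-yy^\T)e_l}{\sqrt{1-y_l^2}},\qquad
\hl_l=0,\qquad \sigma_l=\gamma .
\]
The shifts are separating with gap $\gamma$, and $\tau=1$. Since $A\hv_l=0$, the residuals are
\[
\eta_l=\gamma\sum_{i<l}(\hv_i^\T\hv_l)\hv_i
=-\frac{\gamma y_l}{\sqrt{1-y_l^2}}\,(I-yy^\T)\sum_{i<l}\frac{y_i}{1-y_i^2}\,e_i .
\]
The last sum differs from $\sum_{i<l}y_ie_i$ by a vector of norm at most $h/(1-h)$. Moreover,
\[
\Big\|(I-yy^\T)\sum_{i<l}y_ie_i\Big\|_2^2=t_{l-1}(1-t_{l-1}).
\]
Therefore $\|\eta_l\|_2^2\le\gamma^2y_l^2\big(t_{l-1}(1-t_{l-1})+O(h)\big)$, with an absolute constant once $h\le1/2$. The function $t(1-t)$ varies by at most $h$ on $[t_{l-1},t_l]$. So for all large $k$, independently of $\gamma$ and $l$,
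\[
\|\eta_l\|_2^2\le\gamma^2\int_{t_{l-1}}^{t_l}\big(t(1-t)+\zeta\big)\,dt
=\gamma^2\,\frac{1/6+\zeta}{k}<\frac{\gamma^2}{\nu'^2k}.
\]
Each $\hA_{l-1}$ is positive semidefinite, and $\lambda_{\min}(\hA_{l-1})\le\hv_l^\T\hA_{l-1}\hv_l=\hv_l^\T\eta_l\le\|\eta_l\|_2$. Thus \eqref{eq:lowest} holds.

All $k$ computed vectors lie in the hyperplane $y^\perp$, so $\hV$ is rank deficient. The run reports the eigenvalue $0$ with multiplicity $k$, although its multiplicity is $k-1$. Any admissible $Q$ is square, so $(A+\Delta)Q=0$ forces $\Delta=-A$. Hence $\delta(Q)=1$, however small $\gamma$ and the residuals are. This proves Theorem~\ref{thm:sharp}(iii).
\end{example}

\begin{example}[An unstable run revisited]
The second experiment in \cite[Example~5.2]{LLB} has separating shifts, $k=74$, $\|A\|_2\approx1$, $\gamma\approx1.03\cdot10^{-4}$ and $\tau\approx4.86\cdot10^3$. The authors observe a growth of the errors by a factor of about $10^3$. With $tol=10^{-8}$, the assumption in \eqref{eq:LLB} fails by a factor of about $160$. For the same values $\theta\le2.1\cdot10^{-3}$, so Theorem~\ref{thm:main} applies. It guarantees $\dgs\le1.3\cdot10^{-7}$ for the Gram--Schmidt basis of those computed vectors, with no change to the computed eigenvalues. This is an evaluation of \eqref{eq:main3}; we have not repeated the experiment.
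\end{example}

\section{Concluding remarks}\label{sec:conclusion}

For separating shifts, the worst-case behavior of EED is governed by two comparisons. The first is between $\gamma$ and $\sqrt6\,\|E\|_\F$. If $\gamma$ is larger by a fixed factor, the computed vectors are well conditioned and their Gram--Schmidt basis has a backward error of the size of the residuals. If it is smaller by a fixed factor, the procedure can fail completely for large $k$. The second comparison is between $\gamma$ and $\|A\|_2$. It decides whether the computed vectors are orthogonal to the level of the tolerance without further processing.

Three questions remain. We do not know the optimal constant in \eqref{eq:assumption} for shifts that are not separating; it lies between $\sqrt6$ and $4$ if one constant is to cover all shifts. We have not optimized the powers of $\kappa$ in Theorem~\ref{thm:main}. Finally, our extremal runs use residuals chosen adversarially, and the residuals of a particular eigensolver may have structure that permits smaller bounds.

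\end{document}
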